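\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\NP}{\ensuremath{\mathbf{NP}}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\acg}{\mathrm{acg}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\krwc}{$k$-\textsc{arw-Centrality}}
\newcommand{\VC}{\textsc{VertexCover}}
\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1}}

\title{Absorbing random-walk centrality:\\ Hardness from one counting identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The absorbing random-walk centrality of a set of nodes is the expected time that a random walk with restarts needs to reach it. Mavroforakis, Mathioudakis, and Gionis showed that finding the best set of $k$ nodes is \NP-hard, and that the measure is monotone and supermodular.

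\smallskip
We read all three facts off one elementary identity: the centrality of a set is the total weight of the finite walks that miss it. For hardness, the walks that use no edge contribute a constant, and a set meets all the other walks exactly when it is a vertex cover. No estimate is needed. The proof works for every restart probability below one, whereas the original calculation requires that there be no restarts.
\end{abstract}

\section{Introduction}

Random walks give a natural way to decide whether a group of nodes is well placed in a graph: release a walker and see how long it takes to arrive at the group. Mavroforakis, Mathioudakis, and Gionis~\cite{MMG} study this measure for a walker that starts, and from time to time restarts, at designated \emph{query nodes}. Their problem, \krwc, asks for $k$ nodes that make the expected arrival time as small as possible.

Their main theorem states that \krwc\ is \NP-hard. It is proved by a reduction from \VC, which is analyzed with two calculations. One finds the distribution of the absorption time for a cover. The other bounds tail probabilities from below for a non-cover. Monotonicity and supermodularity are established by two further arguments.

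We keep their reduction and replace its analysis. Writing the objective as a sum over finite walks shows that, on the instances of the reduction, it is a constant plus a sum of positive terms, and that this sum is empty precisely for vertex covers. This settles both directions of the reduction at once. Monotonicity and supermodularity are immediate from the same sum.

The argument also proves more. The calculation in~\cite{MMG} has a walker outside a vertex cover enter it at the next step. A restart can prevent this, so that calculation applies to restart probability $\alpha=0$. This suffices for their theorem, as $\alpha$ is part of the input. Our proof gives hardness for each fixed rational $\alpha\in[0,1)$, including the value $0.15$ used in their experiments. The only outside result it needs is the hardness of \VC~\cite{Karp}.

After discussing earlier work in Section~\ref{sec:related}, we state the problem in Section~\ref{sec:problem} and the identity in Section~\ref{sec:walks}. The main theorem is proved in Section~\ref{sec:properties}. Section~\ref{sec:algorithms} records what follows for the greedy algorithm, and Section~\ref{sec:conclusions} concludes.

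\section{Related work}
\label{sec:related}

The closest work is~\cite{MMG}, from which we take the problem, the three statements, and the instances of the reduction. For walks without restarts, Hunt~\cite[Section~2.1]{Hunt} also observes that a vertex cover is optimal among the sets of its size, since it is reached in one step from every other node.

Hardness is known for several neighboring objectives:
($i$)~the probability of reaching a target state in optimal tagging~\cite{RG};
($ii$)~group current-flow closeness~\cite{Li}; and
($iii$)~the hitting time of a set from the stationary distribution~\cite{Xia}.
The proofs for the first two also start from \VC\ and, like~\cite{MMG}, evaluate covers and bound non-covers separately. For walks with restarts, Avrachenkov et al.~\cite{APZ} give a formula for the expected hitting time of a given set. They optimize the restart probability, while here the set is optimized.

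Supermodularity of hitting times goes back at least to Borkar et al.~\cite{BNS}. Clark et al.~\cite{Clark} obtain it by viewing the hitting time of a set as a minimum of stopping times. That argument is as short as ours, and we claim no improvement on it. Expressing a random objective as a weighted coverage function is a familiar device, notably from influence maximization~\cite{KKT}.

Our identity is the standard tail-sum formula, expanded over trajectories. The supermodularity proof in~\cite{MMG} uses the same formula with trajectories grouped by length and endpoints. What we add is to group them by whether they use an edge.

\section{Problem definition}
\label{sec:problem}

Let $G=(V,E)$ be an undirected graph with $n$ nodes, none of them isolated. Let $\sv$ be a probability distribution on a set $Q\subseteq V$ of query nodes, and let $\alpha\in[0,1]$. The walk $X_0,X_1,\ldots$ begins at a node drawn from $\sv$. Each step is of one of two types. With probability $\alpha$ it is a \emph{restart}, which moves to a fresh sample from $\sv$. Otherwise it is an \emph{edge step}, which moves to a uniformly random neighbor of the current node.

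For $C\subseteq V$, the absorption time and the \emph{absorbing random-walk centrality} are
\[
\Lambda(C)=\inf\{\ell\ge 0: X_\ell\in C\},
\qquad
\ac(C)=\mathbb{E}[\Lambda(C)].
\]
Both may be infinite. What the walk does after reaching $C$ has no effect on $\Lambda(C)$, so we let it run forever and use the same walk for all sets.

\begin{problem}[\krwc~\cite{MMG}]
Given $G$, $Q$, $\sv$, $\alpha$, a set of candidates $D\subseteq V$, and an integer $1\le k\le |D|$, minimize $\ac(C)$ over the sets $C\subseteq D$ with $|C|=k$.
\end{problem}

The decision version asks whether the minimum is at most a given rational threshold.

\section{Absorbing random walks}
\label{sec:walks}

A \emph{history} of length $\ell\ge0$ is a record of the nodes $X_0,\ldots,X_\ell$ and of the types of the $\ell$ steps between them. Its \emph{weight} $w(h)$ is the probability that the walk begins in this way. We consider only histories of positive weight. A history \emph{misses} $C$ if none of its nodes lies in $C$.

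Each run of the walk has one history of every length, and the one of length $\ell$ misses $C$ exactly when $\ell<\Lambda(C)$. So $\Lambda(C)$ is the number of histories of the run that miss $C$. Taking expectations gives
\begin{equation}
\label{eq:count}
\ac(C)=\sum_{h\text{ misses }C} w(h).
\end{equation}
The sum is over histories of all lengths. Its terms are positive, so it may be regrouped freely, whether or not it is finite.

\section{Problem characterization}
\label{sec:properties}

Each of the three results below follows directly from Equation~\eqref{eq:count}, independently of the other two.

\begin{proposition}[Monotonicity]
\label{prop:mono}
If $A\subseteq B\subseteq V$, then $\ac(B)\le\ac(A)$.
\end{proposition}
\begin{IEEEproof}
A history that misses $B$ also misses $A$.
\end{IEEEproof}

\smallskip
In particular, allowing sets of size at most $k$ does not change the optimum.

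\begin{proposition}[Supermodularity]
\label{prop:super}
If $A\subseteq B\subseteq V$ and $u\in V\setminus B$, then
\[
\ac(A)-\ac(A\cup\{u\})\ge\ac(B)-\ac(B\cup\{u\}),
\]
provided that neither side has the form $\infty-\infty$.
\end{proposition}
\begin{IEEEproof}
The left side is the weight of the histories that visit $u$ and miss $A$. The right side is the weight of those among them that also miss $B$.
\end{IEEEproof}

\smallskip
We turn to the main theorem. The \VC\ problem asks, given $G$ and $k$, whether some set of at most $k$ nodes meets every edge. It is \NP-hard~\cite{Karp}. We may delete isolated nodes and then assume $1\le k\le n$, the other cases being trivial. Since a superset of a cover is a cover, we may ask for exactly $k$ nodes.

\begin{theorem}
\label{thm:hard}
\krwc\ is \NP-hard, even when $Q=D=V$, the distribution $\sv$ is uniform, and $\alpha$ is any fixed rational number in $[0,1)$.
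\end{theorem}
\begin{IEEEproof}
Given an instance $(G,k)$ of \VC, keep $G$ and $k$, take $Q=D=V$ with $\sv$ uniform, and put $p=1-k/n$. For a set $C$ of $k$ nodes, split the sum~\eqref{eq:count} according to whether the history has an edge step. A history without one consists of $\ell$ restarts and $\ell+1$ independent uniform nodes, for some $\ell\ge0$. Hence
\begin{equation}
\label{eq:split}
\ac(C)=
\underbrace{\sum_{\ell\ge0}\alpha^\ell p^{\ell+1}}_{p/(1-\alpha p)}
\;+\sum_{\substack{h\text{ has an edge step}\\ h\text{ misses }C}} w(h).
\end{equation}
The last sum is empty if and only if $C$ is a vertex cover: a cover meets every history with an edge step, while an uncovered edge is itself a history that misses $C$ (its weight is positive because $Q=V$ and $\alpha<1$). Thus $G$ has a vertex cover of size $k$ if and only if the optimum is at most $p/(1-\alpha p)$, a threshold computable in polynomial time.
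\end{IEEEproof}

\spara{The role of restarts.}
For the theorem as stated in~\cite{MMG} one may take $\alpha=0$. The series in~\eqref{eq:split} is then the single term $p$, the probability of starting outside $C$, and the proof involves no calculation. For $\alpha>0$ and $k<n$, Equation~\eqref{eq:split} shows that no set of $k$ nodes attains the threshold $p$ used in~\cite{MMG}, so the threshold does have to change.

The remaining value $\alpha=1$ gives an easy problem. There are no edge steps, so $\ac(C)=\sum_{\ell\ge0}(1-\sv(C))^{\ell+1}$, and the $k$ candidates with the largest starting probabilities are optimal.

\section{Algorithms}
\label{sec:algorithms}

In~\cite{MMG}, Propositions~\ref{prop:mono} and~\ref{prop:super} serve to analyze the greedy algorithm. We include this consequence, which plays no part in Theorem~\ref{thm:hard}, because its constant needs a correction.

The algorithm takes a best singleton $C_1\subseteq D$ and obtains $C_{i+1}$ from $C_i$ by adding a candidate that lowers $\ac$ the most. Assume that $\ac(C_1)$ is finite. The \emph{gain} of a set $C$ is $\acg(C)=\ac(C_1)-\ac(C)$. The following argument is that of Nemhauser et al.~\cite{NWF}; Xia et al.~\cite{Xia} give a similar factor for a stationary start.

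\begin{proposition}
\label{prop:greedy}
If $k\ge2$ and $C^*$ is an optimal set, then
\[
\acg(C_k)\ge\bigl(1-(1-1/k)^{k-1}\bigr)\,\acg(C^*).
\]
\end{proposition}
\begin{IEEEproof}
Put $\delta_i=\ac(C_i)-\ac(C^*)$. For $1\le i<k$, monotonicity, supermodularity, and the greedy choice give, in turn,
\begin{align*}
\delta_i&\le\ac(C_i)-\ac(C_i\cup C^*)\\
&\le\sum_{u\in C^*\setminus C_i}\bigl(\ac(C_i)-\ac(C_i\cup\{u\})\bigr)\\
&\le k(\delta_i-\delta_{i+1}).
\end{align*}
So $\delta_k\le(1-1/k)^{k-1}\delta_1$. Finally, $\acg(C_k)=\delta_1-\delta_k$ and $\acg(C^*)=\delta_1$.
\end{IEEEproof}

\smallskip
The factor tends to $1-1/e$ as $k$ grows. The factor $1-1/e$ itself, stated for all $k>1$ in~\cite[Proposition~4]{MMG}, can fail. Take the path with edges $\{a,b\}$ and $\{b,c\}$, with $\sv$ uniform on $Q=\{a,c\}$, $D=V$, $\alpha=0$, and $k=2$. Then $\ac(\{b\})=1$ and $\ac(\{a\})=\ac(\{c\})=2$. The algorithm picks $b$ and then an endpoint, for a gain of $1/2$, while $\{a,c\}$ has gain $1$. Proposition~\ref{prop:greedy} is tight on this instance.

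\section{Conclusions}
\label{sec:conclusions}

Absorbing random-walk centrality is the total weight of the histories that a set misses. Any function of this form is monotone and supermodular. It is hard to minimize because the edges of the graph are among the histories, and meeting all of them leaves only a term that depends on the size of the set. Restarts change the value of that term and leave the rest of the proof as it is.

\begin{thebibliography}{99}

\bibitem{APZ}
K.~Avrachenkov, A.~Piunovskiy, and Y.~Zhang.
Hitting times in Markov chains with restart and their application to network centrality.
arXiv:1503.08548, 2015.

\bibitem{BNS}
V.~S. Borkar, J.~Nair, and N.~Sanketh.
Manufacturing consent.
In \emph{48th Annual Allerton Conference}, pages 1550--1555, 2010.

\bibitem{Clark}
A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran.
On the structure and computation of random walk times in finite graphs.
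arXiv:1709.01633, 2017.

\bibitem{Hunt}
F.~Y. Hunt.
Finding optimal sinks for random walkers in a network.
arXiv:1704.02365, 2017.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KKT}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network.
In \emph{KDD}, pages 137--146, 2003.

\bibitem{Li}
H.~Li, R.~Peng, L.~Shan, Y.~Yi, and Z.~Zhang.
Current flow group closeness centrality for complex networks.
arXiv:1802.02556, 2018.

\bibitem{MMG}
C.~Mavroforakis, M.~Mathioudakis, and A.~Gionis.
Absorbing random-walk centrality: Theory and algorithms.
arXiv:1509.02533, 2015.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

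\bibitem{RG}
N.~Rosenfeld and A.~Globerson.
Optimal tagging with Markov chain optimization.
arXiv:1605.04719, 2016.

\bibitem{Xia}
H.~Xia, W.~Xu, Z.~Zhang, and Z.~Zhang.
Means of hitting times for random walks on graphs: Connections, computation, and optimization.
arXiv:2412.11160, 2024.

\end{thebibliography}

\end{document}
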